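# Cheeger Inequalities for Subspace Affinity via Least Square Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering is usually performed by building a graph from self-representation coefficients and cutting it spectrally. A small cut in this graph, however, need not mean that the two sides span different subspaces. This paper builds a graph for which it does. We weight each edge by the signed contribution of one point to the least square regression (LSR) reconstruction of another, and study the principal angles θ between the ridge-regularized spans of the two sides of a cut. We present four results. First, the weight of every cut equals Σcot²θ. Second, although the graph has negative weights, it satisfies a Cheeger inequality: thresholding the second eigenvector gives a partition whose normalized affinity Σcos²θ is at most √(8ν₂), where ν₂ is the second eigenvalue. This holds for arbitrary data and every hyper-parameter, and extends to k disjoint sets with a factor polynomial in k. Third, for N rational data points, a randomized polynomial-time algorithm finds a partition whose affinity per separated pair is at most O(√log N) times the minimum Gaussian mutual information per separated pair. None of these factors depends on the dimension or the condition number. Finally, we approximately recover every sufficiently well-spread cluster whose span has a small enough intersection with the span of the remaining, otherwise arbitrary, data.

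## 1 Introduction

Data such as motion trajectories and face images lie close to a union of linear subspaces, and *Subspace Clustering* asks for the corresponding partition. The standard measure of how well two groups are separated is their *affinity*, the sum of the squared cosines of the principal angles between their spans [17].

**Prior Work:** Most methods compute a self-representation matrix and apply spectral clustering to the absolute values of its entries. Their guarantees assume that a good partition has been planted. Typically the subspaces are independent [14], or they have small affinity and carry random or incoherent points [9, 17]. Arbitrary intersections can be handled when the points are Gaussian [2]. Even a graph without false edges can split a single subspace into several pieces [16].

For ordinary graphs, much more is known. Cheeger's inequality [1] and its higher-order form [13] show that eigenvectors find a sparse cut in *any* graph that has one, and the sparsest cut can be approximated within $O(\sqrt{\log N})$ [3]. These results do not apply directly to affinity, which is not a sum over pairs of points.

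The closest results concern submodular cut functions, which include mutual information. Their sparsest cut can be approximated within $O(\sqrt{N/\log N})$, and this is optimal for algorithms that only query function values [18]. Better factors are known for polymatroidal cut functions [5]. Yoshida [20] proved a Cheeger inequality for mutual information, using a nonlinear Laplacian whose eigenvalue is computed only approximately.

**LSR:** Let $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$ and $\lambda>0$. LSR [14] minimizes $\|X-XZ\|_F^2+\lambda\|Z\|_F^2$ over matrices with zero diagonal. Its solution is

$$Z_{ji}=-H_{ji}/H_{ii}\quad(j\ne i),\qquad\text{where } H=K^{-1},\quad K=X^{\mathrm T}X+\lambda I. \tag{1}$$

Yamaguchi *et al.* [19] measured the robustness of LSR by how much a group of points *contributes* to the reconstruction of $x_i$, namely the sum of $Z_{ji}\langle x_j,x_i\rangle$ over the group. They computed the limiting ratio of outlier to inlier contributions for isotropic data. Two questions remain:

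- What do contributions measure for a finite, arbitrary data set?
- Can a graph built from LSR be guaranteed to reveal well-separated subspaces without a model for the data?

**Contributions:** We use the contributions, with their signs, as edge weights.

- We show that each cut of this graph equals the sum of squared cotangents of the regularized principal angles (Theorem 1).
- We prove two-way and $k$-way Cheeger inequalities (Theorems 2 and 3). If some partition has a small cotangent sum, the eigenvectors give one with small affinity. The constants do not depend on $N$, $D$, $\lambda$ or the data.
- For rational data, we replace the cotangent sum by mutual information, which is much smaller when subspaces nearly intersect, and lose only a factor $O(\sqrt{\log N})$ (Theorem 4).
- We deduce approximate recovery of well-spread clusters with small intersections and adversarial outliers (Theorem 5).

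## 2 Deriving Principal Angles via Contribution Perspective

Let $V=\{1,\dots,N\}$. Let $y_1,\dots,y_N$ be the columns of $Y=K^{1/2}$. They are linearly independent and have the same inner products as the ridge-augmented points $(x_i,\sqrt\lambda e_i)$. Subscripts denote submatrices, with $K_A=K_{AA}$.

**Definition 1** (Measures of Overlap)**.** *For disjoint $A,B\subseteq V$, let $\theta_l$ be the principal angles between the column spaces of $Y_A$ and $Y_B$. We define*

$$\mathrm{Aff}(A,B)=\sum_l\cos^2\theta_l,\qquad J(A,B)=-\sum_l\ln\sin^2\theta_l,\qquad \mathrm{Cot}(A,B)=\sum_l\cot^2\theta_l .$$

*We omit $B$ when $B=A^c$. All three are zero if a set is empty.*

These are the Pillai, Wilks and Hotelling–Lawley criteria of multivariate statistics. They satisfy $\mathrm{Aff}\le J\le\mathrm{Cot}$, and none of them decreases when $A$ or $B$ grows. The cosines are the singular values of $\Gamma=K_A^{-1/2}K_{AB}K_B^{-1/2}$. Hence

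$$\mathrm{Aff}(A,B)=\mathrm{tr}(\Pi_A\Pi_B),\qquad J(A,B)=\ln\frac{\det K_A\det K_B}{\det K_{A\cup B}}, \tag{2}$$

where $\Pi_A=X_A(X_A^{\mathrm T}X_A+\lambda I)^{-1}X_A^{\mathrm T}$.

As $\lambda\to0$, Aff tends to the affinity between the spans of the original points. The quantity $J$ is twice the mutual information between two parts of a Gaussian vector with covariance $K$. It is also the increase caused by the split in the log-determinant term of the coding length of [15].

**Definition 2** (Contribution Graph)**.** *The contribution graph has the symmetric, possibly negative, weights*

$$W_{ij}=H_{ii}\,Z_{ji}\langle x_j,x_i\rangle=-K_{ij}H_{ij}\qquad(i\ne j).$$

Since $KH=I$, each row of the entrywise product $K\circ H$ sums to one. The Laplacian of $W$ is therefore

$$L=K\circ H-I.$$

The matrix $K\circ K^{-1}$ is known in control theory as the relative gain array [4], and Fiedler [7] proved that $L\succeq0$.

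**Theorem 1.** *For every $S\subseteq V$,*

$$\sum_{i\in S,\,j\notin S}W_{ij}=1_S^{\mathrm T}L1_S=\mathrm{Cot}(S).$$

*Derivation.* We have $1_S^{\mathrm T}L1_S=\mathrm{tr}(K_SH_S)-|S|$. Block inversion gives $K_S^{1/2}H_SK_S^{1/2}=(I-\Gamma\Gamma^{\mathrm T})^{-1}$, with $\Gamma$ formed from $S$ and $S^c$. The expression thus equals $\sum_l(\sin^{-2}\theta_l-1)$. □

**Why auxiliary graphs?:** The usual proof of Cheeger's inequality needs nonnegative weights and bounded degrees. The contribution graph has neither property. We therefore introduce a family of graphs that have both.

**Definition 3** (Innovation Graph)**.** *Apply Gram–Schmidt to the vectors $y_i$ in two arbitrary orders. Let $p_i$ and $q_i$ be the unit vectors produced from $y_i$ in the two runs. The matrix $G_{ij}=\langle p_i,q_j\rangle^2$ is an innovation graph. Its energy on $f\in\mathbb R^N$ is $\mathcal E_G(f)=\sum_{i,j}G_{ij}(f_i-f_j)^2$.*

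The matrix $G$ is doubly stochastic, though not necessarily symmetric. We define the degree of a point by

$$\mu_i=\mathrm{Aff}(\{i\})=1-\frac1{K_{ii}H_{ii}}.$$

The following lemma is the main tool of the paper. It says that one innovation graph represents the affinities of all level sets of a given function exactly, while every innovation graph is dominated by both $L$ and $J$.

**Lemma 1.** *For every $f\in\mathbb R^N$ there is an innovation graph $G^f$ such that*

$$\int_{-\infty}^{\infty}\mathrm{Aff}(\{i:f_i>t\})\,dt=\frac12\sum_{i,j}G^f_{ij}|f_i-f_j|. \tag{3}$$

*Moreover, every innovation graph $G$ satisfies, for all $f$, $S$ and $i$,*

$$\mathcal E_G(f)\le2f^{\mathrm T}Lf, \tag{4}$$

$$\mathcal E_G(1_S)\le8J(S), \tag{5}$$

$$1-G_{ii}\le4\mu_i. \tag{6}$$

*Derivation of Eq. (3).* Produce the $p_i$ in order of decreasing $f_i$, and the $q_i$ in the reverse order. Let $S=\{i:f_i>t\}$. Then $(p_i)_{i\in S}$ and $(q_j)_{j\notin S}$ are orthonormal bases of the column spaces of $Y_S$ and $Y_{S^c}$. Hence

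$$\mathrm{Aff}(S)=\sum_{i\in S,\,j\notin S}G^f_{ij}.$$

Integrating over $t$ gives $\sum_{i,j}G^f_{ij}(f_i-f_j)_+$. Since $G^f$ is doubly stochastic, $\sum_{i,j}G^f_{ij}(f_i-f_j)=0$, and Eq. (3) follows.

*Derivation of Eq. (4).* Let $P_f=\sum_if_ip_ip_i^{\mathrm T}$ and $Q_f=\sum_if_iq_iq_i^{\mathrm T}$. Since $p_i^{\mathrm T}(P_f-Q_f)q_j=(f_i-f_j)\langle p_i,q_j\rangle$, we have, as in Hoffman and Wielandt [11],

$$\mathcal E_G(f)=\|P_f-Q_f\|_F^2. \tag{7}$$

Consider $T=Y\mathrm{Diag}(f)Y^{-1}$. It satisfies $Ty_i=f_iy_i$ and $\|T\|_F^2=f^{\mathrm T}(K\circ H)f$. In the basis $(p_i)$, listed in its Gram–Schmidt order, $T$ is triangular with diagonal entries $f_i$. Thus $R=T-P_f$ is strictly triangular in that basis, and

$$\|R\|_F^2=\|T\|_F^2-\sum_if_i^2=f^{\mathrm T}Lf.$$

This is Henrici's departure from normality [10]. It does not depend on the order.

Let $T_0=(T+T^{\mathrm T})/2$. Strict triangularity gives $\|T_0-P_f\|_F^2=\frac12f^{\mathrm T}Lf$. The same identity holds for $Q_f$. The triangle inequality and Eq. (7) give Eq. (4).

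*Derivation of Eq. (5).* Consider the first order. Let $a_i$ be the distance from $y_i$ to the span of all earlier vectors. Let $r_i$ be the residual of $y_i$ after projecting out only the earlier vectors on its own side of the cut. Put $c_i=a_i/\|r_i\|\le1$.

The vector $p_i$ is orthogonal to all earlier vectors, so $\langle p_i,r_i\rangle=a_i$. Thus $c_i$ is the cosine of the angle between $p_i$ and $r_i$. A Gram determinant is the product of the squared residual norms, so Eq. (2) gives $\prod_ic_i^2=e^{-J(S)}$. Consequently,

$$\sum_i(1-c_i^2)\le J(S).$$

Let $E$ be the orthogonal projector onto the column space of $Y_S$. This space contains $r_i$ for each $i\in S$. The projectors $P_{1_S}$ and $E$ have the same rank, so

$$\|P_{1_S}-E\|_F^2=2\sum_{i\in S}\big(1-\|Ep_i\|^2\big)\le2\sum_{i\in S}(1-c_i^2)\le2J(S).$$

The same bound holds for $Q_{1_S}$. The triangle inequality and Eq. (7) give Eq. (5).

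*Derivation of Eq. (6).* Let $z$ be a unit vector orthogonal to all $y_j$ with $j\ne i$. Then

$$\langle z,p_i\rangle^2=\frac{\langle z,y_i\rangle^2}{a_i^2}\ge\frac{\langle z,y_i\rangle^2}{\|y_i\|^2}=1-\mu_i.$$

Equivalently, $\|p_ip_i^{\mathrm T}-zz^{\mathrm T}\|_F^2\le2\mu_i$. The same holds for $q_i$. Therefore $2(1-G_{ii})=\|p_ip_i^{\mathrm T}-q_iq_i^{\mathrm T}\|_F^2\le8\mu_i$. □

## 3 Guarantees for Spectral Clustering

A point with $\mu_i=0$ is orthogonal to all the others and forms its own cluster. In this section we assume that such points have been removed.

Write $\mathrm{vol}(S)=\sum_{i\in S}\mu_i$ and $\|f\|_\mu^2=\sum_i\mu_if_i^2$. Let $0=\nu_1\le\dots\le\nu_N$ be the eigenvalues of

$$Lf=\nu\,\mathrm{Diag}(\mu)f.$$

Take $\mu$-orthonormal eigenvectors $f^{(1)},\dots,f^{(N)}$, with $f^{(1)}$ constant.

**Theorem 2** (Cheeger Inequality)**.** *For every such data matrix $X$ and every $\lambda>0$, all nonempty proper subsets $S$ satisfy*

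$$\frac{\mathrm{Cot}(S)}{\min\{\mathrm{vol}(S),\mathrm{vol}(S^c)\}}\ge\frac{\nu_2}2,$$

*and some nonempty proper level set $\hat S=\{i:f_i^{(2)}>t\}$ satisfies*

$$\frac{\mathrm{Aff}(\hat S)}{\min\{\mathrm{vol}(\hat S),\mathrm{vol}(\hat S^c)\}}\le\sqrt{8\nu_2}.$$

*Derivation.* By Theorem 1, the vector $1_S-\mathrm{vol}(S)/\mathrm{vol}(V)$ has Rayleigh quotient $\mathrm{Cot}(S)\,\mathrm{vol}(V)/(\mathrm{vol}(S)\mathrm{vol}(S^c))$. It is $\mu$-orthogonal to the constants. This gives the first claim.

For the second claim, take any $g\in\mathbb R^N$. Put $h_i=g_i|g_i|$ and $G=G^h$. Then $|h_i-h_j|\le|g_i-g_j|(|g_i|+|g_j|)$. By Eq. (6) and double stochasticity,

$$\sum_{i\ne j}G_{ij}(|g_i|+|g_j|)^2\le4\sum_i(1-G_{ii})g_i^2\le16\|g\|_\mu^2.$$

Eq. (3) and the Cauchy–Schwarz inequality now give

$$\int\mathrm{Aff}(\{h>t\})\,dt\le2\sqrt{\mathcal E_G(g)}\,\|g\|_\mu. \tag{8}$$

Let $g$ be $f^{(2)}$ minus its $\mu$-median. Then $\|g\|_\mu\ge1$, and $\mathcal E_G(g)\le2\nu_2$ by Eq. (4). Since zero is a median of $h$,

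$$\int\min\{\mathrm{vol}(\{h>t\}),\mathrm{vol}(\{h\le t\})\}\,dt=\|g\|_\mu^2.$$

Dividing Eq. (8) by this identity shows that some threshold has ratio at most $2\sqrt{2\nu_2}$. □

The whole procedure needs one inverse, one eigenvector and two Gram–Schmidt runs. The last step evaluates all thresholds at once.

We next consider $k$ clusters. We use the localization idea of Lee, Oveis Gharan and Trevisan [13]. It cannot be applied to $L$ itself, because of the negative weights, but Eq. (4) allows us to apply it to all innovation graphs simultaneously.

**Theorem 3** (Higher-order Cheeger Inequality)**.** *Let $2\le k\le N$. Any disjoint nonempty sets $S_1,\dots,S_k$ satisfy*

$$\max_l\frac{\mathrm{Cot}(S_l)}{\mathrm{vol}(S_l)}\ge\frac{\nu_k}k.$$

*From the first $k$ eigenvectors one can compute, in expected polynomial time, disjoint nonempty sets $\hat S_1,\dots,\hat S_k$ with*

$$\max_l\frac{\mathrm{Aff}(\hat S_l)}{\mathrm{vol}(\hat S_l)}\le272\,k^{7/2}\sqrt{\nu_k}.$$

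*Derivation.* Restrict the positive semidefinite form $L$ to the span of the $\mu$-orthonormal vectors $1_{S_l}/\sqrt{\mathrm{vol}(S_l)}$. Its largest eigenvalue is at least $\nu_k$ and at most its trace. The trace is $\sum_l\mathrm{Cot}(S_l)/\mathrm{vol}(S_l)$, which gives the first claim.

For the second claim, let $F_i=(f_i^{(1)},\dots,f_i^{(k)})$. Place mass $m_i=\mu_i\|F_i\|^2$ at the unit vector $u_i=F_i/\|F_i\|$. Then $\sum_im_iu_iu_i^{\mathrm T}=I_k$, and the total mass is $k$.

Partition $\mathbb R^k$ by a randomly shifted grid of cubes of side $1/(2k)$. Two unit vectors in the same cube have squared inner product at least $1-1/(4k)$. Since $\sum_im_i\langle u_i,u\rangle^2=1$ for every unit $u$, each cube has mass at most $M=1+1/(4k-1)$.

Call $i$ a *core* point if $u_i$ is at distance at least $r=1/(16k^3)$ from the grid boundary. A point fails to be core with probability at most $2r\cdot2k\cdot k=1/(4k)$. By Markov's inequality, the core mass is at least $k-1/2$ with probability at least $1/2$. Repeat the shift until this happens.

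List the cubes by decreasing core mass. Form consecutive groups, closing a group as soon as its core mass reaches $1/4$. Each closed group has core mass at most $M$. Since $k-1/2-(k-1)M\ge1/4$, at least $k$ groups are closed.

Let $\phi_l(u)$ be the distance from $u$ to the grid boundary if $u$ lies in group $l$, and zero otherwise. This function is 1-Lipschitz and at most one. Define $g_i=\|F_i\|\phi_l(u_i)$. The supports of these vectors are disjoint for different $l$. We have $\|g\|_\mu\ge r/2$ and

$$|g_i-g_j|\le\|F_i\|\,\|u_i-u_j\|+\big|\|F_i\|-\|F_j\|\big|\le3\|F_i-F_j\|.$$

By Eq. (4), $\mathcal E_G(g)\le18k\nu_k$ for every innovation graph $G$. Also $\int_0^\infty\mathrm{vol}(\{g^2>t\})\,dt=\|g\|_\mu^2$. Eq. (8) therefore gives a nonempty level set inside the support of $g$ whose ratio is at most

$$2\sqrt{18k\nu_k}\cdot32k^3\le272\,k^{7/2}\sqrt{\nu_k}.\qquad\square$$

Three examples show the limits of Theorem 2. We specify some of them through $K$, since every positive definite matrix has the form $X^{\mathrm T}X+\lambda I$.

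- **The square root is necessary.** Let $K=(\Delta+\epsilon I)^{-1}$, where $\Delta$ is the Laplacian of the $N$-cycle. Then $L=K_{12}\Delta$. For $\epsilon=1$, the entries of $K$ are nonnegative and $3K_{12}=K_{11}+K_{13}$. Adjacent points thus have cosine at least $1/3$, so every cut has $\mathrm{Aff}\ge1/9$. Its ratio is $\Omega(1/N)$, whereas $\nu_2=O(N^{-2})$.
- **The two measures cannot be made the same.** In the same family, choose $\epsilon$ so that $K_{12}=N$. Then $\nu_2=O(1/N)$, but every cut has $\mathrm{Cot}\ge2N$. Conversely, for $K=I+t11^{\mathrm T}$ every cut has $\mathrm{Aff}\le1$, while $\mu_i\to1$ and $\nu_2\to\infty$ as $t\to\infty$.
- **The usual LSR graph has no such guarantee.** Take the four points $(\cos\delta,\pm\sin\delta)$ and $(\pm\sin\delta,\cos\delta)$ for small $\delta>0$. Here $Z=(X^{\mathrm T}X-I)/(1+\lambda)$, so $|Z|+|Z^{\mathrm T}|$ has a cut of conductance $O(\delta)$ for every $\lambda$. Yet both sides of that cut span the whole plane, and the affinity ratio of every cut tends to one as $\lambda\to0$.

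## 4 Handling Small Angles

When subspaces intersect, a shared direction can add order $1/\lambda$ to Cot, and Theorem 2 then says little. The same direction adds only order $\ln(1/\lambda)$ to $J$. In this section we compete with $J$ by optimizing over all innovation graphs. Optimizing over a family of graphs has been used for vertex expansion in [6, 12].

**Theorem 4.** *There are an absolute constant $C_0$ and a randomized algorithm with the following property. Given a rational positive definite matrix $K$ of order $N\ge2$, it returns, in expected time polynomial in the bit length of $K$, a nonempty proper set $\hat S$ with*

$$\frac{\mathrm{Aff}(\hat S)}{|\hat S||\hat S^c|}\le C_0\sqrt{\log N}\;\min_{\emptyset\ne S\ne V}\frac{J(S)}{|S||S^c|}.$$

Let $\mathcal N$ be the cone of semimetrics $\rho$ on $V$ that are squares of Euclidean semimetrics, and write $|\rho|=\sum_{i<j}\rho_{ij}$. We use the following result of Arora, Rao and Vazirani [3], in the line-embedding form of [6].

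**Fact.** *There are an absolute constant $c>0$ and an expected polynomial-time algorithm that, given a rational $\rho\in\mathcal N$, finds $f\in\mathbb R^N$ with $|f_i-f_j|\le\rho_{ij}$ for all $i,j$ and $\sum_{i<j}|f_i-f_j|\ge c|\rho|/\sqrt{\log N}$.*

*Derivation of Theorem 4.* Let $\Psi$ be the minimum in the statement. If $\Psi=0$, then $K$ is block diagonal after a permutation, and we return a block. Otherwise Eq. (2) shows that $|\log\Psi|$ is polynomially bounded in the input length. We try every power of two $\tau$ in the resulting range. Consider the one with $9\Psi\le\tau<18\Psi$.

Write $\langle G,\rho\rangle=\sum_{i,j}G_{ij}\rho_{ij}$ and define the convex set

$$\mathcal Q=\{\rho\in\mathcal N:\ \max_{i,j}\rho_{ij}\le2,\ \ |\rho|\ge1,\ \ \langle G,\rho\rangle\le\tau|\rho|\text{ for every innovation graph }G\}.$$

We first show that $\mathcal Q$ contains a small cube. Let $\rho^*_{ij}=|1_S(i)-1_S(j)|$ for an optimal $S$. By Eq. (5), $\langle G,\rho^*\rangle\le8\Psi|\rho^*|$ for every $G$. Put $\eta=\min\{1,\Psi\}/(2N)$, and consider

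$$\rho_{ij}=\rho^*_{ij}+\eta(1+e_{ij})\quad(i\ne j),\qquad e_{ij}=e_{ji},\quad|e_{ij}|\le1/(3N).$$

The numbers $1+e_{ij}$ satisfy the triangle inequality. They are squared Euclidean distances by Schoenberg's criterion, because $\sum_{i\ne j}z_iz_j(1+e_{ij})\le-\frac23\|z\|^2$ whenever $\sum_iz_i=0$. Hence $\rho\in\mathcal N$. The entries of $G$ sum to $N$, so

$$\langle G,\rho\rangle\le8\Psi|\rho^*|+2\eta N\le9\Psi|\rho^*|\le\tau|\rho|.$$

All these points therefore lie in $\mathcal Q$.

Now run the ellipsoid method [8] on $\mathcal Q$. At each center $\rho$, first check membership in $\mathcal N$ and the two explicit bounds. These are linear and semidefinite constraints, so a violation yields a separating hyperplane.

If they all hold, compute $f$ from the Fact and form $G^f$. Its entries are rational and can be computed from $K$ by Gaussian elimination. If $\langle G^f,\rho\rangle>\tau|\rho|$, we again have a separating hyperplane. Otherwise we stop. Because $\mathcal Q$ contains the cube above, we stop after polynomially many steps. For the other values of $\tau$ we impose the same step limit.

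At the stopping point, let $S_t=\{i:f_i>t\}$. By Eq. (3) and the Fact,

$$\int\mathrm{Aff}(S_t)\,dt\le\tfrac12\langle G^f,\rho\rangle\le9\Psi|\rho|,\qquad\int|S_t||S_t^c|\,dt=\sum_{i<j}|f_i-f_j|\ge\frac{c|\rho|}{\sqrt{\log N}}.$$

Some level set therefore satisfies the theorem with $C_0=9/c$. We return the best level set found over all $\tau$. □

To compare a measure with itself, we use $-\ln x\le(1-x)(1-\ln x)$ for $0<x\le1$. If the smallest principal angle of $S$ is $\theta$, this gives

$$J(S)\le\big(1+\ln\sin^{-2}\theta\big)\,\mathrm{Aff}(S).$$

Let $\kappa\le1+\|X\|_2^2/\lambda$ be the condition number of $K$. Then $\|Y_Sa-Y_{S^c}b\|^2\ge\|Y_Sa\|^2/\kappa$ for all $a,b$, so

$$\sin^2\theta\ge1/\kappa. \tag{9}$$

Theorem 4 thus has the following consequences.

- The minimum affinity per separated pair is approximated within $O(\sqrt{\log N}\,\log(2/\sin\theta))$. Here $\theta$ is the smallest angle of an *optimal* partition. The conditioning inside its two sides plays no role.
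- The minimum affinity and the minimum mutual information per separated pair are each approximated within $O(\sqrt{\log N}\,\log2\kappa)$.
- Improving the factor $\sqrt{\log N}$ would improve the ratio of [3] for graphs. Indeed, if $B$ is an adjacency matrix, then $K=I+B/(2N)$ has $\kappa\le3$. Both $\mathrm{Aff}(S)$ and $J(S)$ are then within constant factors of $N^{-2}$ times the number of cut edges.

## 5 Robustness toward Intersections and Outliers

We now apply Theorem 4 to recover a cluster. We make no distributional assumption on the points outside it.

**Definition 4** (Spread Cluster)**.** *A set $C\subseteq V$ of $n$ points in a $d$-dimensional subspace is $\delta$-spread if, for every $A\subseteq C$, the matrix $X_A$ has at least $\min\{d,3d|A|/n\}$ singular values that are at least $\delta\|X\|_2$.*

Let $X$ and $\delta\in(0,1]$ be rational, and let $P$ be the projector onto the row space of $X$. We take $K=P+\delta^2I$, which is the matrix of Eq. (1) for whitened data. We split $V$ by Theorem 4 and continue on the principal submatrices of $K$ until only singletons remain. This produces a binary tree of subsets in expected polynomial time.

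**Theorem 5.** *Let $C$ be $\delta$-spread, and let $s$ be the dimension of the intersection of the column spaces of $X_C$ and $X_{C^c}$. Put*

$$\beta=C_0\sqrt{\log N}\,\ln(1+\delta^{-2}),\qquad\varepsilon=18\,\beta\,\frac sd\Big(\frac Nn+\ln N\Big).$$

*If $\varepsilon\le1/3$, then some node $U$ of the tree satisfies $|U\triangle C|\le\varepsilon n$.*

*Derivation.* Write $P=\tilde X^{\mathrm T}\tilde X$, where $\tilde X$ has orthonormal rows. Its columns have the same linear dependencies as those of $X$. We use Eq. (2) with $\tilde X$ and $\lambda=\delta^2$.

We first bound the cost of separating $C$ from the rest. Since $\tilde X_C\tilde X_C^{\mathrm T}+\tilde X_{C^c}\tilde X_{C^c}^{\mathrm T}=I$, the rank of $\tilde X_C^{\mathrm T}\tilde X_{C^c}$ is the number of eigenvalues of $\tilde X_C\tilde X_C^{\mathrm T}$ in $(0,1)$. This number is $\mathrm{rank}\,X_C+\mathrm{rank}\,X_{C^c}-\mathrm{rank}\,X=s$. So at most $s$ angles differ from $\pi/2$, and Eq. (9) gives

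$$J(C)\le s\ln(1+\delta^{-2}). \tag{10}$$

We next bound the cost of splitting $C$. Since $P\succeq X^{\mathrm T}X/\|X\|_2^2$, the singular values counted in Definition 4 give singular values of $\tilde X_A$ that are at least $\delta$. Let $A,B\subseteq C$ be disjoint, with $|A|\le n/2$ and $|B|\ge n/3$. Then $\Pi_B$ is at least half the projector onto the column space of $\tilde X_C$, and $\mathrm{tr}\,\Pi_A\ge d|A|/n$. Hence

$$\mathrm{Aff}(A,B)\ge\frac{d|A|}{2n}. \tag{11}$$

Put $\xi=2\beta sn/d$. Then $\varepsilon n=9\xi(N/n+\ln N)$, so $\xi\le n/27$. Start from $U_0=V$ and always move to the child $U_{t+1}$ containing more points of $C$. Write $c_t=|U_t\cap C|$ and $o_t=|U_t\setminus C|$, and stop as soon as $o_t\le4\xi$. Let $b_t=c_t-c_{t+1}$ and $w_t=o_t-o_{t+1}$.

Suppose that $c_t\ge2n/3$ and that we have not stopped. Compare the split of $U_t$ with the split into $U_t\cap C$ and $U_t\setminus C$. Theorem 4, monotonicity and Eqs. (10) and (11) give

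$$\frac{d\,b_t}{2n}\le\beta s\,\frac{|U_{t+1}|(b_t+w_t)}{c_to_t}.$$

Since $|U_{t+1}|\le c_t+o_t$, this implies $b_t\le\xi(1/c_t+1/o_t)(b_t+w_t)$. The coefficient on the right is at most $1/2$, so

$$b_t\le2\xi\Big(\frac3{2n}+\frac1{o_t}\Big)w_t.$$

We have $\sum_tw_t\le N$ and $\sum_tw_t/o_t\le1+\ln N$. The total loss from $C$, including the current step, is therefore at most

$$2\xi\Big(\frac{3N}{2n}+1+\ln N\Big)\le\varepsilon n-4\xi\le\frac n3.$$

This maintains $c_t\ge2n/3$ by induction. At the stopping node at most $4\xi$ outside points remain, which proves the claim. □

The next lemma shows that an inverse polynomial $\delta$ is a mild requirement.

**Lemma 2.** *Suppose all data lie in the unit ball and $n\ge4d$. Suppose the points of $C$ are independent and satisfy $\Pr(|\langle u,x_i\rangle|\le t)\le t/\sigma$ for all $t>0$ and all unit vectors $u$ in their subspace. Then $C$ is $\sigma/(16N^{14})$-spread with probability at least $1-1/N$.*

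*Derivation.* Put $b=\sigma\sqrt N/(16N^{14})$, and note that $\|X\|_2\le\sqrt N$. Fix $A\subseteq C$ of size $m\ge1$, and let $r=\lceil\min\{d,3dm/n\}\rceil$. If $A$ violates Definition 4, then all its points are within distance $b$ of a subspace of dimension $r-1$.

Among their projections onto that subspace, choose a basis of maximum volume for the span of the projections. By Cramer's rule, every projection is a combination of the chosen ones with coefficients in $[-1,1]$. Every point of $A$ is thus within $rb\le db$ of the span of the at most $r-1$ chosen original points.

For a fixed choice, that span is a proper subspace, and more than $m/4$ points are not chosen. Conditioning on the chosen points and summing over the choices bounds the probability of a violation by $2^m(db/\sigma)^{m/4}\le N^{-3m}$. Summing over all $A$ gives $\sum_{m\ge1}N^{-2m}\le1/N$. □

Theorem 5 and Lemma 2 have two consequences.

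- For a constant number of clusters of comparable size and an inverse polynomial $\delta$, the intersection dimension may be a sufficiently small constant times $d/\log^{5/2}N$. By Lemma 2, such a $\delta$ is obtained from any $n\ge4d$ bounded points after an inverse polynomial random perturbation within their subspace.
- Adding $q$ outliers of bounded norm increases $s$ by at most $q$, wherever they are placed.

## 6 Conclusion

We showed that the signed contributions of LSR define a graph whose cuts are exact functions of the regularized principal angles. This graph satisfies two-way and $k$-way Cheeger inequalities for arbitrary data and every hyper-parameter. Innovation graphs also give an $O(\sqrt{\log N})$ guarantee for affinity relative to mutual information, and approximate recovery of spread clusters with small intersections.

The guarantees that are free of the condition number compare two different measures of overlap. Section 3 shows that this cannot be avoided for the contribution graph. We have not determined whether the logarithm of the smallest angle can be removed from the $O(\sqrt{\log N})$ guarantee when affinity is compared with itself.
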